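# ResFold: Random Layer Partitions Fold ResNets into √k Looped Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

ResIST deals the blocks of a ResNet at random to $S$ workers and asks every depth-$k$ sub-ResNet to solve the same task. We ask how many different blocks such a network really uses when its sub-ResNets agree. For residual branches with Lipschitz constant $O(1/k)$, the answer has a threshold at $\sqrt k$. Let $V$ be the variance of the output features across sub-ResNets. For $m\ge C\sqrt k$, looping $m$ of the network's own blocks reproduces the average sub-ResNet with squared error $O(k/m)\,V$, and this order is optimal. The blocks are chosen without data or retraining. For $1\ll m\ll\sqrt{k/\ln k}$, the optimal factor becomes $\exp\big((1+o(1))\frac{\pi^2k}{8(1-1/S)m^2}\big)$, attained by blocks at Chebyshev nodes. These bounds determine how much information a network can store while all its random sub-ResNets remain accurate. They hold in every dimension and for every data distribution.

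## 1 Introduction

**Background.** Residual networks tolerate the removal of blocks [Veit et al., 2016], and stochastic depth exploits this during training [Huang et al., 2016]. ResIST [Dun et al., 2022] builds a distributed protocol on the same property. In each round it shuffles $H=Sk$ blocks and deals $k$ of them to each of $S$ workers. A worker applies its blocks in their original order and trains them on the full task.

This places a heavy demand on the model, since exponentially many compositions of its blocks are supposed to compute one function. Experiments suggest that such demands leave a trace. Jacobs et al. [2025] approximate trained vision transformers by a few blocks applied in loops, and they find that stochastic depth makes the approximation easier. We know of no theorem that derives loops from robustness to layer removal, or that says how many blocks the loops need.

**This paper.** We study the following question: *if the sub-ResNets of ResIST agree, how many different blocks does the network need?*

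A block in the middle of the network does not know its rank inside a sub-ResNet. That rank fluctuates by about $\sqrt k$, so the block must work at about $\sqrt k$ consecutive ranks. This suggests running it at all of them. The difficulty is that no sub-ResNet ever repeats a block, and agreement is assumed only at the output and only on average. We call the resulting construction *folding*. Our contributions are:

- We give a data-free procedure, ResFold, that turns the global model into a depth-$k$ network with $m\ge C\sqrt k$ looped blocks. Its squared error is $O(k/m)$ times the disagreement between sub-ResNets, with no additive term. This order is optimal.
- We show that the price grows exponentially in $k/m^2$ below the threshold, and we find the constant in the exponent.
- We determine the storage capacity under random partitioning. At loss $\delta\le k^{-1/2}$, the $Sk$ blocks hold no more information than $O(\sqrt k)$ blocks do.
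- We show that the global shuffle is responsible. Dealing each group of $S$ consecutive blocks separately restores the capacity of $k$ blocks.

## 2 Sub-ResNet Folding

### 2.1 Model Architecture

We study the section of the network that ResIST partitions. Its blocks act on a real Hilbert space:
$$F_h(u)=u+v_h(u),\qquad \mathrm{Lip}(v_h)\le L/k,\qquad h=1,\dots,H.$$
Here $H=Sk$, $S\ge2$, $k\ge 2$ and $0<L\le k/2$. We call such blocks *admissible*. This is the neural ODE scaling. It includes the model analyzed by Dun et al. [2022, Appendix B] under their bounds on the weights. We assume no bound on the size of $v_h$ and no relation between different blocks.

We fix one input $x$. This covers every data distribution $\mathcal D$: take the space $L^2(\mathcal D;\mathbb R^d)$, let $x$ be the incoming feature map, and let the blocks act pointwise. Squared norms are then averages over the data. We write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

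### 2.2 Sub-ResNet Construction

Each worker receives a uniformly random set $h_1<\dots<h_k$ of block indices. We say that block $h_j$ has *rank* $j$, and we write $\mu_j(h)=\Pr(h_j=h)$. The hidden states, their means and the *disagreement* are
$$Y_0=x,\qquad Y_j=F_{h_j}(Y_{j-1}),\qquad z_j=\mathbb EY_j,\qquad V=\operatorname{Var}Y_k.$$
For a target $y^*$, the mean sub-ResNet loss is
$$\mathcal L=\mathbb E\|Y_k-y^*\|^2=\|z_k-y^*\|^2+V.$$

### 2.3 Looped Networks

A *schedule* $a\in\{1,\dots,H\}^k$ defines the network $X_0=x$, $X_j=F_{a_j}(X_{j-1})$. A *run* is a maximal constant stretch of $a$. A schedule with $m$ runs thus consists of $m$ loops and stores at most $m$ blocks.

The *price of folding* $A(m)$ is the least number such that every admissible network has a schedule with at most $m$ runs and
$$\|X_k-z_k\|^2\le A(m)\,V.$$
By Cauchy–Schwarz, that schedule also satisfies
$$\|X_k-y^*\|^2\le(1+A(m))\,\mathcal L. \tag{1}$$

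Algorithm 1 gives each $a_j$ the law of $h_j$ while changing blocks rarely. It uses the total variation distance $\theta_j=\sum_h(\mu_{j+1}(h)-\mu_j(h))_+$.

> **Algorithm 1: ResFold**
>
> **Fold$(H,k)$.** Draw $a_1\sim\mu_1$. At each step $j=1,\dots,k-1$:
> 1. With probability $\theta_j$, *restart*: draw a fresh $a_{j+1}\sim\mu_{j+1}$.
> 2. Otherwise, with probability $\min\{1,\mu_{j+1}(a_j)/\mu_j(a_j)\}$, *stay*: set $a_{j+1}=a_j$.
> 3. Otherwise, *jump*: draw a fresh $a_{j+1}\sim(\mu_{j+1}-\mu_j)_+/\theta_j$.
>
> **ResFold$(T)$**, for an integer $1\le T\le k$.
> 1. Draw one sub-ResNet and set $a=(h_1,\dots,h_k)$.
> 2. Take as *anchors* $h_0=0$, $h_{k+1}=H+1$, and each $h_j$ with $T\mid j$.
> 3. Suppose $k'\ge1$ ranks and $H'$ blocks lie strictly between two consecutive anchors. If $H'\ge3k'/2$, refill these ranks by an independent Fold$(H',k')$ on these blocks.

## 3 Theoretical Results

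Above the threshold, the price of folding is the compression ratio.

**Theorem 3.1 (Folding above the threshold).** *There are absolute constants $C_0,C_1$ such that, for $C_0\sqrt k\le m\le k$,*
$$\frac km\le A(m)\le C_1e^{7L}\,\frac km.$$
*With probability at least $1/2$, ResFold with $T=\lceil(C_0k/m)^2\rceil$ returns at most $m$ runs and satisfies*
$$\|X_k-z_k\|^2+\frac1k\sum_{j=1}^k\|X_j-z_j\|^2\le C_1e^{7L}\,\frac km\,V.$$

The looped network therefore tracks the hidden states too, although $V$ measures only the output. The constants do not depend on the number of workers. Below the threshold, the price changes form.

**Theorem 3.2 (Folding below the threshold).** *Fix $S$ and $L$. If $m\to\infty$ and $m^2\ln k=o(k)$, then*
$$\ln A(m)=(1+o(1))\,\frac{\pi^2k}{8(1-1/S)\,m^2}.$$
*Moreover, $A(1)$ is finite for every $k$. If $V=0$, then $k$ iterations of the single block $F_k$ reproduce every $z_j$.*

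Apart from a vanishing fraction at the two ends, the blocks used in the upper bound sit at depths $H\sin^2\beta$ for equally spaced angles $\beta$. These are Chebyshev nodes. The loops are longest in the middle of the network.

The two theorems also limit what can be stored. Fix an input and a dictionary of at most $2^B$ admissible blocks, so that a block carries $B$ bits. Consider $N$ targets at pairwise distance at least $1$. Suppose each is fitted with $\mathcal L\le\delta$ by some network of $H$ dictionary blocks. The *capacity* $\mathcal C(B,\delta)$ is the largest possible $\log_2N$, over all spaces, inputs and dictionaries.

**Theorem 3.3 (Capacity).** *Fix $S$ and $L$, and let $k\to\infty$ with $B/\ln k\to\infty$.*

*(a) If $k^{-1/2}\le\delta\le1/8$, then $\mathcal C(B,\delta)=\Theta(\delta kB)$.*

*(b) If $\ln(1/\delta)/\ln k\to\infty$ and $\ln(1/\delta)=o(k)$, then*
$$\mathcal C(B,\delta)=(1+o(1))\,\pi B\sqrt{\frac{k}{8(1-1/S)\ln(1/\delta)}}.$$

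By monotonicity, $\mathcal C(B,\delta)=O(\sqrt k\,B)$ whenever $\delta\le k^{-1/2}$. An ordinary depth-$k$ network stores $(1-o(1))kB$ bits at zero loss. The lower bounds in Theorem 3.3 show that, in the worst case, no other compression method improves on the order of the number of bits that folding keeps.

These statements concern the weights, however they were obtained, so they apply at every round of ResIST. They do not assert that training makes $V$ small. A small loss on the features bounds $V$, but a small loss after a head that discards information need not (Appendix A.2). Appendix B contains the proofs.

## 4 Related Work

Analyses of independent subnetwork training study its convergence and its bias [Dun et al., 2022; Liao and Kyrillidis, 2022; Shulgin and Richtárik, 2024]. *We ask which networks can meet its objective, and we use none of these convergence results.*

Liao and Poggio [2016] and Jastrzębski et al. [2018] relate ResNets to recurrent networks. The closest work is that of Jacobs et al. [2025], who formulate the block-recurrent hypothesis and support it by training looped surrogates. *We prove a depth-averaged form of this hypothesis for the mean sub-ResNet, with the optimal number of blocks and no training.*

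Hayou and Ayed [2021] derive a regularizer for stochastic depth by a second-order expansion. Chizat [2025] and Maass and Chizat [2026] compare finite ResNets with a mean ODE, the latter also under stochastic depth. Their bounds contain additive discretization and sampling errors. Maurey's sampling argument [Pisier, 1981] similarly gives a $1/m$ rate in terms of the size of the summands. *Our error is a multiple of the observed disagreement, so it improves as the sub-ResNets agree more closely at fixed depth.*

Several of our tools are classical. The stay-or-jump rule is maximal coupling. Couplings that preserve marginals while switching rarely are used in online learning [Kalai and Vempala, 2005]. Lemma B.2 is a discrete Hardy inequality in the manner of Miclo [1999]. Its first part is a maximal-correlation bound for order statistics, of a kind known since Székely and Móri [1985]; see also Papadatos and Xifara [2013]. The principle that invertible steps cannot dispose of noise appears in Aharonov et al. [1996]. The Chebyshev nodes come from the arcsine transformation that stabilizes binomial variance.

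## 5 Conclusion

Agreement between randomly dealt sub-ResNets forces a recurrent structure. The price of exposing it is of order $k/m$ down to about $\sqrt k$ blocks, and exponential in $k/m^2$ well below that.

We have not determined the exact order of $A(m)$ between $\sqrt{k/\ln k}$ and $\sqrt k$, nor its best dependence on $L$. Our constants are not optimized, and we report no experiments. Whether folding is useful at the depth of a ResNet101 remains an empirical question.

## A Ablations

Three examples show the role of each part of the setting.

### A.1 Stratified Partitions

Suppose each group of $S$ consecutive blocks is dealt one to each worker. Repeating every block of an arbitrary depth-$k$ network $S$ times then gives $V=0$. For the blocks $u\mapsto u+\mathbf e_j$, with $\mathbf e_1,\dots,\mathbf e_k$ orthonormal, an exact schedule needs all $k$ of them. This rule keeps the sub-ResNet depth of ResIST but imposes no recurrence.

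### A.2 Heads That Discard Information

Form $M$ groups of $\lfloor H/M\rfloor$ blocks, and let the remaining blocks be identities. The state $(f_r,w_r)_{r\le M}$ starts at zero. A block in group $r$ adds $1$ to $f_r$ and $(L/k)(1-|f_r|)_+$ to $w_r$. The head returns $(k/L)w$, and the target is the all-ones vector.

A coordinate is wrong only if its group is missed, so the loss is at most $Me^{1-k/M}$. This is at most $\delta$ for $M=\lfloor k/\ln(ek/\delta)\rfloor$. Yet any schedule with fewer than $M$ blocks has loss at least $1$. Agreement must therefore be measured before such a head. Once it is, our bounds pass through any Lipschitz head.

### A.3 The Reassembled Network

At inference, ResIST runs all $H$ blocks with their branches scaled by $1/S$. Take $x=1$ and $F_h(u)=(1+L/k)u$. Then $V=0$, but this network returns $(1+L/H)^H\ne(1+L/k)^k=z_k$. Unlike the error of folding, its error is not bounded by any multiple of $V$.

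## B Proofs for ResFold

### B.1 Proof Sketch

Admissible blocks barely contract, so variance created inside a sub-ResNet survives to its output. A Hardy inequality converts this into concentration of the hidden states. We may then evaluate each branch at the mean state, which reduces the problem to additive sums $\sum_jg_j(h_j)$.

Such sums telescope along a run. The restarts split the schedule into independent parts, each with a bounded expected number of runs. This gives the factor $\sqrt k$ for Fold, and the anchors reduce it to $\sqrt T$. Below the threshold, some block must serve at an unlikely rank, and large deviations determine the price.

### B.2 Ranks and Hidden States

In Sections B.2 and B.3, Lemmas B.1–B.4 require only $k\le2H/3$, with no divisibility assumption. Let $N_h$ be the number of selected blocks among the first $h$. For $1\le j<k$, put
$$P_j(h)=\Pr(N_h=j)=\frac{\binom hj\binom{H-h}{k-j}}{\binom Hk},\qquad b_j=\Big\lfloor\frac{j(H+1)}k\Big\rfloor,\qquad\sigma_j=\sqrt{\min(j,k-j)}.$$
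The support of $P_j$ is $j\le h\le H-k+j$, and it contains $b_j$. Counting gives
$$\mu_j(h)=\frac jhP_j(h),\qquad\mu_{j+1}(h+1)=\frac{k-j}{H-h}P_j(h),\qquad\mu_j(h)-\mu_{j+1}(h)=P_j(h)-P_j(h-1).\tag2$$
Consequently,
$$P_j(h)\Big(1-\frac jh\Big)=P_j(h-1)\Big(1-\frac{k-j}{H+1-h}\Big).\tag3$$
For $h\le b_j$ we have
$$\frac jh\ge\frac k{H+1}\ge\frac{k-j}{H+1-h},\tag4$$
and both inequalities reverse for $h>b_j$. Hence $\mu_j\ge\mu_{j+1}$ up to $b_j$, and $\mu_j\le\mu_{j+1}$ after it. In particular, $P_j$ is unimodal and $\theta_j=P_j(b_j)$.

**Lemma B.1.** *For integers $j\le t\le j+\sigma_j/2$, we have $P_j(b_t)\asymp1/\sigma_j$. Thus $\theta_j\asymp1/\sigma_j$ and $\sum_j\theta_j\lesssim\sqrt k$.*

*Proof.* Write $\mathrm b(i;n,p)$ for the binomial mass function. For any $p\in(0,1)$,
$$\Pr(N_h=j)=\frac{\mathrm b(j;h,p)\,\mathrm b(k-j;H-h,p)}{\mathrm b(k;H,p)}.\tag5$$
For $1\le i\le n$ we use the standard bounds
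$$i^{-1/2}\exp\Big(-\frac{(i-np)^2}{np(1-p)}\Big)\lesssim\mathrm b(i;n,p)\lesssim(np(1-p))^{-1/2}.$$
The lower one follows from Stirling's formula and $\mathrm{KL}\le\chi^2$.

Take $p=k/(H+1)\le2/3$ and $h=b_t$. Since $t$ is an integer, $k-t\ge\frac34(k-j)$. So $H+1-b_t\ge(k-t)/p>k-j$, and $b_t\ge j$ lies in the support of $P_j$. Also $t-p<pb_t\le t$. Each binomial in (5) is therefore evaluated at a point $i$ with $np\asymp i$ and $|i-np|\lesssim\sqrt i$. This gives $P_j(b_t)\asymp\sqrt{k/(j(k-j))}\asymp1/\sigma_j$. ∎

The next lemma controls a function of $h_j$ by the part of it that $h_{j+1}$ cannot predict.

**Lemma B.2.** *Fix $j<k$ and a Hilbert-valued function $y$ with $\mathbb Ey(h_j)=0$. Set*
$$\zeta(h)=\mathbb E[y(h_j)\mid h_{j+1}=h],\qquad\mathcal E=\mathbb E\|y(h_j)-\zeta(h_{j+1})\|^2.$$
*Then:*

*(i)* $\mathbb E\|\zeta(h_{j+1})\|^2\le\mathbb E\|y(h_j)\|^2\lesssim\mathcal E/\theta_j^2$;

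*(ii)* $\sum_h(\mu_j-\mu_{j+1})_+\|y\|^2+\sum_h(\mu_{j+1}-\mu_j)_+\|\zeta\|^2\lesssim\mathcal E/\theta_j$;

*(iii)* $\sum_h\min(\mu_j,\mu_{j+1})\|y-\zeta\|^2\le3\mathcal E$.

*Proof.* Drop the index $j$ from $P,b,\theta$, and put $D=y-\zeta$. Given $h_{j+1}=h+1$, the index $h_j$ is the maximum of a uniform $j$-subset of $\{1,\dots,h\}$. So $\zeta(j+1)=y(j)$ and, for $h>j$,
$$\zeta(h+1)=\zeta(h)+\tfrac jhD(h).\tag6$$
Likewise, $s(h)=\operatorname{Var}(y(h_j)\mid h_{j+1}=h+1)$ satisfies $s(j)=0$ and
$$s(h)=(1-\tfrac jh)s(h-1)+\tfrac jh(1-\tfrac jh)\|D(h)\|^2.$$
Multiply by $P(h)$, use $P(h)(1-j/h)=P(h-1)-\mu_{j+1}(h)$, and sum over the support. This yields
$$\mathcal E=\sum_{h>j}w(h)\|D(h)\|^2,\qquad w(h)=\mu_j(h)(1-j/h).\tag7$$
By (2)–(4) and $k/(H+1)\le2/3$, on the support of $P$,
$$\begin{aligned}\mu_{j+1}(h)\le\tfrac jhP(h-1)&\le\min\{3w(h),\mu_j(h-1)\}&&(j<h\le b),\\ \mu_j(h)&\le\min\{3w(h),\mu_{j+1}(h+1)\}&&(h>b).\end{aligned}\tag8$$
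This proves (iii).

Let $c=\zeta(b+1)$ and $f(h)=\|\zeta(h+1)-c\|$, so that $f(b)=0$. With sums over the support of $P$, define
$$U_-=\sum_{h\le b}\mu_j(h)f(h)^2,\qquad\Gamma_-=\sum_{j<h\le b}P(h-1)\big(f(h-1)^2-f(h)^2\big)_+,$$
$$U_+=\sum_{h\ge b}\mu_{j+1}(h+1)f(h)^2,\qquad\Gamma_+=\sum_{h>b}P(h)\big(f(h)^2-f(h-1)^2\big)_+.$$
By (6), $|f(h)-f(h-1)|\le(j/h)\|D(h)\|$. Cauchy–Schwarz with (7) and (8) then gives $\Gamma_\pm\le2\sqrt{3\mathcal EU_\pm}$.

The ratio $\binom hi\binom{H-h}{k-i}\big/\binom hj\binom{H-h}{k-j}$ is nondecreasing in $h$ for $i>j$, and nonincreasing for $i<j$. Comparing with $h=b$, we obtain
$$\Pr(h_j\le h)=\Pr(N_h\ge j)\le P(h)/\theta\qquad(h\le b),$$
$$\Pr(h_{j+1}>h)=\Pr(N_h\le j)\le P(h)/\theta\qquad(h\ge b).$$
Expand $f(h)^2$ as a telescoping sum starting from $b$ and exchange the order of summation. This gives $U_\pm\le\Gamma_\pm/\theta$, and therefore
$$U_\pm\le12\mathcal E/\theta^2,\qquad\Gamma_\pm\le12\mathcal E/\theta.$$
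The same telescoping, with the last identity of (2), gives
$$\sum_{h\le b}(\mu_j-\mu_{j+1})(h)f(h)^2\le\Gamma_-,\qquad\sum_{h>b}(\mu_{j+1}-\mu_j)(h)\|\zeta(h)-c\|^2\le\Gamma_+.\tag9$$

Since $y(h)-\zeta(h+1)=(1-j/h)D(h)$, we have $\sum_h\mu_j(h)\|y(h)-\zeta(h+1)\|^2\le\mathcal E$. Compare $y(h_j)$ with $\zeta(h_j+1)$ when $h_j\le b$, and with $\zeta(h_{j+1})$ otherwise. Then
$$\mathbb E\|y(h_j)\|^2+\|c\|^2=\mathbb E\|y(h_j)-c\|^2\le4\mathcal E+2U_-+2U_+\le52\mathcal E/\theta^2.$$
This proves (i). Both weights in (ii) have total mass $\theta$. By (9), the left side of (ii) is at most $4\mathcal E+4\Gamma_-+2\Gamma_++4\theta\|c\|^2\lesssim\mathcal E/\theta$. ∎

We now pass from agreement at the output to agreement inside the network.

**Lemma B.3.** *Let $s_j^2=\operatorname{Var}Y_j$ and $\bar s^2=\frac1k\sum_{j=1}^ks_j^2$. Then $\bar s^2\lesssim e^{4L}V$.*

*Proof.* With $h_{k+1}=H+1$, define
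$$y_j(h)=\mathbb E[Y_j\mid h_j=h],\qquad\mathcal E_j=\mathbb E\operatorname{Var}(y_j(h_j)\mid h_{j+1}),\qquad W_j=\mathbb E\operatorname{Var}(Y_j\mid h_{j+1}).$$
Then $W_0=0$ and $W_k=V$. Given $h_j$, the state $Y_j$ is independent of $h_{j+1}$. Hence
$$W_j=\mathbb E\operatorname{Var}(Y_j\mid h_j)+\mathcal E_j.\tag{10}$$
Each block multiplies distances by at least $\lambda=1-L/k$. Variance is half the mean squared distance between independent copies, so $\mathbb E\operatorname{Var}(Y_j\mid h_j)\ge\lambda^2W_{j-1}$. Iterating (10) bounds both $\sum_j\mathcal E_j$ and every $W_j$ by $\lambda^{-2k}V\le e^{4L}V$.

By Lemmas B.1 and B.2(i), $\operatorname{Var}y_j(h_j)\lesssim k\mathcal E_j$ for $j<k$. For $j=k$ this variance equals $\mathcal E_k$. Thus $s_j^2\lesssim W_j+k\mathcal E_j$, and averaging over $j$ finishes the proof. ∎

### B.3 Proof of Theorem 3.1

**Lemma B.4.** *Fold$(H,k)$ satisfies $a_j\sim\mu_j$ for all $j$, and has $O(\sqrt k)$ runs in expectation. For any Hilbert-valued functions $g_1,\dots,g_k$,*
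$$\operatorname{Var}\sum_jg_j(a_j)\lesssim\sqrt k\,\operatorname{Var}\sum_jg_j(h_j).$$

*Proof.* The case $k=1$ is trivial. By induction, $a_j\sim\mu_j$ even after conditioning on all restart coins. Step $j$ is a restart or a jump with probability at most $2\theta_j$, so Lemma B.1 bounds the number of runs.

Cut the schedule into *segments* at restarts. Cut the segments further into *pieces* at jumps.

*Step 1: a segment has few pieces.* Suppose step $j$ is a jump, and let $d=\lfloor\sigma_j/2\rfloor$. The new block is independent of the past. By (2) and Lemma B.1, it exceeds $b_{j+d}$ with probability $P_j(b_{j+d})/\theta_j\gtrsim1$. Such a block cannot jump at steps $j+1,\dots,j+d$, because its weight $\mu_i$ is nondecreasing there.

If $j+d=k-1$, the new piece is then the last of its segment. Otherwise, each of the steps $j+1,\dots,j+d+1$ independently restarts with probability $\gtrsim1/\sigma_j$. So one of them does with probability $\gtrsim1$. In both cases, a piece that begins with a jump is the last of its segment with probability $\gtrsim1$, whatever the past.

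Consequently, given the endpoints and the block of a piece, the expected number of later pieces in its segment is $O(1)$. To treat earlier pieces, note that the joint weights of $(a_j,a_{j+1})=(h,h')$ for a restart, a stay and a jump are
$$\theta_j\mu_j(h)\mu_{j+1}(h'),\qquad(1-\theta_j)\min(\mu_j,\mu_{j+1})(h)\mathbf 1_{h=h'},$$
$$\tfrac{1-\theta_j}{\theta_j}(\mu_j-\mu_{j+1})_+(h)\,(\mu_{j+1}-\mu_j)_+(h').$$
The law of this Markov chain is thus invariant under $j\mapsto k+1-j$, $h\mapsto H+1-h$. So the same bound holds for earlier pieces.

*Step 2: reduction to pieces.* We may assume $\mathbb Eg_j(h_j)=0$. For a piece $I$, let $G_I=\sum_{j\in I}g_j(a_j)$, and let $n_I$ be the number of pieces in its segment. Given the restart coins, the segment sums are independent and centered. By Cauchy–Schwarz and Step 1,
$$\operatorname{Var}\sum_jg_j(a_j)\le\mathbb E\sum_In_I\|G_I\|^2\lesssim\mathbb E\sum_I\|G_I\|^2.$$

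*Step 3: telescoping.* Define $y_j$ and $\mathcal E_j$ as in Lemma B.3, with $Y_j$ replaced by $\sum_{i\le j}g_i(h_i)$. Put $\zeta_j(h)=\mathbb E[y_j(h_j)\mid h_{j+1}=h]$ and $\zeta_0=0$. Now (10) reads $W_j=W_{j-1}+\mathcal E_j$, so
$$\sum_j\mathcal E_j=\operatorname{Var}\sum_jg_j(h_j).$$
Also $g_j=y_j-\zeta_{j-1}$ on the support of $\mu_j$. A piece $I=(s,t]$ with block $h$ therefore satisfies
$$\|G_I\|^2\le3\|y_t(h)\|^2+3\|\zeta_s(h)\|^2+3|I|\sum_{s<j<t}\|y_j(h)-\zeta_j(h)\|^2.$$

Sum over pieces and take expectations. The endpoint terms at a step $j<k$ contribute $O(\mathcal E_j/\theta_j)=O(\sqrt k\,\mathcal E_j)$. This follows from Lemma B.2(i) for restarts and Lemma B.2(ii) for jumps. The final endpoint contributes $3\mathcal E_k$.

For the last term, the event that step $j$ stays at $h$ is independent of the restart coins at all other steps. Each coin succeeds with probability $\gtrsim k^{-1/2}$. Given this event, the expected length of the piece is thus $O(\sqrt k)$. By Lemma B.2(iii), step $j$ again contributes $O(\sqrt k\,\mathcal E_j)$. ∎

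**Lemma B.5.** *Let $H\ge2k$. ResFold$(T)$ satisfies $a_j\sim\mu_j$, has $O(k/\sqrt T)$ runs in expectation, and obeys*
$$\operatorname{Var}\sum_jg_j(a_j)\lesssim\sqrt T\,\operatorname{Var}\sum_jg_j(h_j).$$

*Proof.* Given the anchors, the true indices in different gaps are independent uniform subsets, each of size $k'<T$. By Lemma B.4, refilling a gap preserves the conditional marginals and multiplies its conditional variance by $O(\sqrt T)$. The law of total variance gives the inequality.

There are $O(k/T)$ gaps, and a refilled gap has $O(\sqrt T)$ runs in expectation. The spacings $h_{j+1}-h_j$ are exchangeable, so $H'+1$ has the law of $h_{k'+1}$. Hence
$$\Pr(H'<3k'/2)\le\Pr\big(N_{\lceil3k'/2\rceil}\ge k'+1\big).$$
This hypergeometric count has mean and variance at most $(3k'+1)/4$. By Chebyshev's inequality, the probability is at most $12/k'$. A gap that is not refilled has $k'$ runs, so this case adds $O(1)$ expected runs per gap. ∎

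*Proof of Theorem 3.1.* Write $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$, and define
$$g_i(h)=v_h(z_{i-1})-\mathbb Ev_{h_i}(z_{i-1}),\qquad\rho_i=v_{h_i}(Y_{i-1})-v_{h_i}(z_{i-1}).$$
Then $\sum_i|\rho_i|_2\le L\bar s$, and
$$Y_j-z_j=\sum_{i\le j}g_i(h_i)+\sum_{i\le j}(\rho_i-\mathbb E\rho_i).$$
So $|\sum_{i\le j}g_i(h_i)|_2\le s_j+L\bar s$. Apply Lemma B.5 with the later $g_i$ set to zero. This gives
$$\Big|\sum_{i\le j}g_i(a_i)\Big|_2\le\kappa(s_j+L\bar s),\qquad1\le\kappa\lesssim T^{1/4}.$$
For the looped network,
$$X_j-z_j=\sum_{i\le j}g_i(a_i)-\sum_{i\le j}\mathbb E\rho_i+\sum_{i\le j}\big(v_{a_i}(X_{i-1})-v_{a_i}(z_{i-1})\big).$$
Thus $\epsilon_j=|X_j-z_j|_2$ satisfies $\epsilon_j\le\kappa(s_j+2L\bar s)+\frac Lk\sum_{i<j}\epsilon_i$. The discrete Grönwall inequality gives
$$\epsilon_j\le\kappa\big(s_j+2L\bar s+Le^L(1+2L)\bar s\big).$$
Since $s_k^2=V$, Lemma B.3 yields
$$\epsilon_k^2+\frac1k\sum_j\epsilon_j^2\lesssim e^{7L}\sqrt T\,V.$$

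Choose $C_0\ge1$ so that the expected number of runs is at most $C_0k/(4\sqrt T)$. The stated $T$ is at most $k$, makes this expectation at most $m/4$, and has $\sqrt T\lesssim k/m$. Markov's inequality, applied to the runs and to the error, proves the upper bound.

For the lower bound, take $x=0$ and $F_h(u)=u+\mathbf e_h$ in $\mathbb R^H$. Then $z_k=S^{-1}\mathbf 1$ and $V=k(1-1/S)$. With at most $m$ runs, $X_k$ has at most $m$ nonzero entries, and they sum to $k$. Hence
$$\|X_k-z_k\|^2=\|X_k\|^2-k/S\ge k^2/m-k/S\ge(k/m)V.\qquad∎$$

### B.4 Proof of Theorem 3.2

From here on, $H=Sk$, $p=1/S$, $q=1-p$ and $\Lambda=\pi^2k/(8qm^2)$. Asymptotic constants may depend on $S$, $L$ and a fixed $\eta\in(0,1/2)$. By assumption, $\ln k=o(\Lambda)$.

**Lemma B.6.** *If $\mu_j(a_j)\ge\tau>0$ for all $j$, then $\max_j\|X_j-z_j\|^2\lesssim e^{6L}k^2V/\tau$.*

*Proof.* We have
$$\sqrt\tau\,\|F_{a_j}(z_{j-1})-z_j\|\le|F_{h_j}(z_{j-1})-z_j|_2\le2s_{j-1}+s_j.$$
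Later blocks enlarge each such error by at most $e^L$. Hence $\|X_j-z_j\|\le3e^Lk\bar s/\sqrt\tau$, and Lemma B.3 applies. ∎

Since $H\ge2k$, we have $\mu_j(k)>0$ for every $j$. This proves the claims about a single block. The rest depends on a tail estimate.

**Lemma B.7.** *There is $\xi=\xi(S,\eta)\in(0,1)$ with the following property. Write $j=k\sin^2\alpha$ and $h=H\sin^2\beta$, with $\alpha,\beta\in(0,\pi/2)$. If $|\alpha-\beta|\le\xi\min(\beta,\pi/2-\beta)$, then*
$$\Big|\ln\Pr(N_h=j)+\frac{2k}q(\alpha-\beta)^2\Big|\le\eta\,\frac{2k}q(\alpha-\beta)^2+O(\ln k).$$
*In addition, $\Pr(N_h=j)\ge(2S)^{-h}$ whenever $0\le j\le h\le k/2$.*

*Proof.* Put $s=j/k$ and $t=h/H$. By (5) and Stirling's formula,
$$-\ln\Pr(N_h=j)=h\,\mathrm{KL}\Big(\frac{ps}t\,\Big\|\,p\Big)+(H-h)\,\mathrm{KL}\Big(\frac{p(1-s)}{1-t}\,\Big\|\,p\Big)+O(\ln k).$$
Both $s/t$ and $(1-s)/(1-t)$ equal $1+O(\xi)$. Also $\mathrm{KL}(p(1+u)\|p)=(1+O(u))\,pu^2/(2q)$. The two main terms therefore sum to
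$$(1+O(\xi))\,\frac{k(s-t)^2}{2qt(1-t)}.$$
Now use $s-t=\sin(\alpha-\beta)\sin(\alpha+\beta)$, $t(1-t)=\frac14\sin^22\beta$ and $\sin(\alpha+\beta)=(1+O(\xi))\sin2\beta$.

For the last claim, reveal the first $h$ blocks one at a time. Selecting and skipping each have conditional probability at least $1/(2S)$. ∎

*Upper bound.* Put $\Delta=(1+\eta)\pi/(4m)$ and $R=3/\xi$. Choose $\gamma\in(0,1)$ with $2S\gamma^2\ln(2S)\le1$. Place equally spaced nodes on each of the following intervals, including its endpoints:

- on $[R\Delta,\pi/2-R\Delta]$, with spacing at most $2\Delta$;
- on $[\gamma\Delta,R\Delta]$ and on its mirror image, with spacing at most $\xi\gamma\Delta/2$.

This takes $m/(1+\eta)+O(1)\le m$ nodes. Turn each node $\beta$ into a block by rounding $H\sin^2\beta$ towards the middle of the network. Rounding changes angles by $O(k^{-1/2})=o(\Delta)$. Assign rank $j=k\sin^2\alpha$ to the node nearest to $\alpha$. The schedule has at most $m$ runs.

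If $\gamma\Delta\le\alpha\le\pi/2-\gamma\Delta$, the first part of Lemma B.7 applies with $|\alpha-\beta|\le(1+o(1))\Delta$. If $\alpha<\gamma\Delta$, then $j\le a_j\le2Sk\gamma^2\Delta^2\le k/2$ for large $k$. The second part then gives $\Pr(N_{a_j}=j)\ge e^{-k\Delta^2}$. The other end is symmetric.

Since $\mu_j(h)\ge\Pr(N_h=j)/H$, every rank satisfies
$$-\ln\mu_j(a_j)\le\big((1+\eta)^3+o(1)\big)\Lambda.$$
By Lemma B.6, $\ln A(m)$ obeys the same bound.

*Lower bound.* Now put $\Delta=(1-\eta)\pi/(4m)$ and $\beta_r=(R+2r)\Delta$. Let $M$ be the largest integer with $\beta_M\le\pi/2-R\Delta$. Then $M=m/(1-\eta)-O(1)>m$. Let $\ell_r$ and $j_r$ be the integers nearest to $H\sin^2\beta_r$ and $k\sin^2(\beta_r-\Delta)$. For $1\le r\le M$, group $r$ consists of the blocks in $(\ell_{r-1},\ell_r]$.

The mode $b_{j_r}=Sj_r$ of $P_{j_r}$ lies in group $r$. By unimodality, $\mu_j\le P_j$ and Lemma B.7,
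$$\Pr(h_{j_r}\notin\text{group }r)\le H\max\{P_{j_r}(\ell_{r-1}),P_{j_r}(\ell_r)\}\le\tau,\qquad\tau=e^{-((1-\eta)^3-o(1))\Lambda}.$$

Fix unit vectors $u_1,\dots,u_M$, and let $\varepsilon=L/k^2$. The state $(t,w_1,\dots,w_M)$ starts at zero. Every block adds $1/k$ to the clock $t$. A block in group $r$ also adds
$$\varepsilon\,\big(1-|kt-j_r+1|\big)_+\,u_r$$
to $w_r$. These blocks are admissible, and such a block writes $\varepsilon u_r$ exactly when it has rank $j_r$. For the target $y^*=(1,\varepsilon u_1,\dots,\varepsilon u_M)$, it follows that
$$V\le\mathcal L\le\varepsilon^2M\tau.\tag{11}$$
A schedule with at most $m$ runs misses some group, so $\|X_k-y^*\|\ge\varepsilon$. For large $k$, (11) gives $\|z_k-y^*\|\le\varepsilon/2$. Hence $A(m)\ge1/(4M\tau)$. Letting $\eta\to0$ in the two bounds proves the theorem. ∎

### B.5 Proof of Theorem 3.3

*Upper bounds.* Suppose $(1+A(m))\delta<1/4$. By (1), each target lies at distance less than $1/2$ from the output of a dictionary network with at most $m$ runs. Different targets require different networks. There are at most $((k+1)2^B)^m$ such networks, so $\mathcal C(B,\delta)\le(1+o(1))mB$.

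For (a), take $m=\lceil16\max(C_0,C_1)e^{7L}\delta k\rceil$ and apply Theorem 3.1. If this exceeds $k$, use $m=k$ instead, since some sub-ResNet has loss at most $\delta$.

For (b), put $m_*=\pi\sqrt{k/(8q\ln(1/\delta))}$. Theorem 3.2 applies to $m=\lceil(1+\eta)m_*\rceil$ and gives $(1+A(m))\delta\to0$.

*Lower bounds.* Fix an alphabet of $Q=\lfloor2^B/(k+1)\rfloor$ unit vectors at pairwise distance at least $1$. Dimension $O(B)$ suffices for this. In both constructions below, a block is described by its group and one letter, or it is a single default block. The dictionary therefore has at most $kQ+1\le2^B$ members. Note that $\log_2Q=(1-o(1))B$.

For (a), form $M=\lfloor\delta k/4\rfloor$ groups of $n=\lfloor H/M\rfloor$ blocks, and let the other blocks be identities. The state has $M$ slots and starts at zero. A block in group $r$ adds $\sqrt{2/M}\,(S/n)u_r$ to slot $r$. The target is $\sqrt{2/M}\,(u_1,\dots,u_M)$.

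The number of blocks selected from a group has mean $n/S$ and variance at most $n/S$. Hence $\mathcal L\le2S/n\le4M/k\le\delta$. A greedy choice gives at least $Q^{M/2}/2^M$ words $(u_r)$ that differ pairwise in at least $M/2$ places. Their targets are $1$-separated, so $\mathcal C(B,\delta)=\Omega(\delta kB)$.

For (b), use the lower-bound network of Section B.4 with $m=\lfloor(1-\eta)^2m_*\rfloor$. Rescale the state space by $1/\varepsilon$, which preserves admissibility. By (11), $\mathcal L\le M\tau\le\delta$ for large $k$. All $Q^M$ choices of letters give $1$-separated targets, so
$$\mathcal C(B,\delta)\ge(1-o(1))(1-\eta)^2m_*B.$$
Letting $\eta\to0$ completes the proof. ∎
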